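# Polynomial-Time Likelihoods for Context-Dependent Evolutionary Models with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for context-dependent substitution models require aligned sequences, while the dynamic programs of statistical alignment require mutation rates that ignore context. We consider continuous-time models with substitutions and with overlapping insertions and deletions of bounded length, each occurring at an arbitrary positive rate that depends on the flanking letters. We prove that, for bounded divergence time, the probability that one unaligned sequence evolves into another has a deterministic fully polynomial approximation scheme. No assumption is made on the two sequences. The algorithm represents the model, to any relative accuracy, by a finite-state transducer of polynomial size. It also samples alignments and mutation histories, and it extends to phylogenies with a fixed number of taxa. The main step is to show that, whatever the endpoints, an endpoint-conditioned history has with high probability only logarithmically many mutations near any line separating its left part from its right.

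## 1. Introduction

Let $x$ and $y$ be molecular sequences, possibly of different lengths, and let $p_T(y\mid x)$ be the probability that $x$ evolves into $y$ in time $T$. Likelihood methods for divergence times, mutation parameters, alignments and trees all rest on this quantity. It is easy to compute when sites evolve independently. It remains tractable in the model of Thorne, Kishino and Felsenstein [18], which adds insertions and deletions (indels) of single letters, because $p_T$ is then given by a small pair hidden Markov model.

Real mutation processes depart from this model in two ways. First, rates depend on the flanking letters, as with CpG effects [12, 13] and somatic hypermutation [20]. For models without indels, Mathews and Schmidler gave randomized approximation schemes for sequences of length $n$ that differ at $r=O(\sqrt n)$ sites, with $T=O(r/n)$. Their importance sampler [14] takes time exponential in $r$. Their bound for sequential Monte Carlo [15] is exponential only in $r_\star$, the size of the largest island of mutated sites with overlapping contexts.

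Second, indels cover several letters and overlap one another. The long indel model of Miklós, Lunter and Holmes [16] allows this. Its transition probabilities have been approximated by truncating the number of overlapping events [8, 16] and by fitting small automata [7, 11]. To our knowledge, these methods have no polynomial-time guarantee of relative accuracy.

Less is known when both features are present, because indels keep changing which sites are neighbors. The context-dependent alignment models of [2, 10] specify the law of a pair of sequences directly, without deriving it from a mutation process. Hajiaghayi et al. [9] give a consistent importance sampler for a mutation process of this kind, without a polynomial bound on its cost. A recent survey [17, Section 3.2] describes the combination of context dependence with explicit indels as an open problem.

We solve the likelihood problem for all such models with finite contexts, bounded indel lengths and positive rates, at bounded divergence time. Our first result is a deterministic algorithm that approximates $p_T(y\mid x)$, summed over all alignments, with relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. In the special case without indels, it removes both the factor $e^{cr_\star}$ and the restriction on $r$ from the result of [15] for neighboring contexts.

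Our second result, on which the first depends, describes the endpoint-conditioned process. With high probability, every left-right division of a history is straddled by only $O(\log(n/\epsilon))$ mutations. On a fixed lattice, jump counts can be bounded site by site, as in [15] and, for quantum spin chains, in [5]. With indels there is no fixed lattice. The event on which we condition may be exponentially unlikely, and it may force many insertions into one place. We handle this by moving insertions to earlier times and deletions to later times. This shows that crowded histories are outweighed by less crowded ones with the same endpoints.

Section 2 introduces the models and notation, and Section 3 states the results. Section 4 proves the bound on conditioned histories, and Section 5 constructs the algorithm. Section 6 discusses limitations. Two supporting proofs are given in Appendix A.

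## 2. Background and Notation

### 2.1. Models of Molecular Evolution with Indels

Fix a finite alphabet $\Sigma$ and integers $k\ge1$ and $K\ge0$. An *edit* replaces a factor $u$ of the current sequence (a run of consecutive letters) by a word $u'$. There are three kinds:

- a substitution, where $u$ and $u'$ are different letters;
- an insertion, where $u$ is empty and $1\le|u'|\le K$;
- a deletion, where $1\le|u|\le K$ and $u'$ is empty.

Insertions into a sequence $z$ take place in its $|z|+1$ *gaps*, the places before, between and after its letters. Put $h=2k+K+1$. We pad each sequence with $h$ copies of a symbol $\#$ on each side. The padding is never edited and does not count toward the length.

An edit occurs at rate $\gamma(u\to u';\alpha,\beta)$, where $\alpha$ and $\beta$ are the $k$ symbols on its left and right. Edits at different positions are distinct even if they produce the same sequence. Let $R(z)$ be the total rate of all edits of $z$. It grows at most linearly in $|z|$, so the process does not explode.

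**Example 1: Neighbor-dependent substitutions.** With $K=0$ we obtain the neighborhood models studied in [15], including the CpG model and the five-letter hypermutation model of [20].

**Example 2: Long indels.** Insert words of length $j\le K$ with independent letters at rate $\lambda_j$, and delete factors of length $j\le K$ at rate $\mu_j$. This is a long indel model with an arbitrary truncated length distribution. The case $K=1$ is the model of [18].

**Example 3: Replication slippage.** Combine the two examples, take $k\ge K$, and raise the rate of any indel whose word equals the adjacent factor of the same length. Short tandem repeats then expand and contract at an increased rate, as in [9].

### 2.2. Endpoint-Conditioned Paths

A *residue* is a site followed through time. It is present initially or is created by an insertion, keeps its identity under substitutions, and may be destroyed by a deletion. Padding symbols count as residues.

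Rescale time to $[0,1]$. An *event* $e$ is an edit together with its position and its time $t_e$. A *path* $\mathcal P$ is a finite list of events at increasing times, and $z_t$ denotes its sequence at time $t$. Let $\nu$ be the product of counting measure on lists of edits and Lebesgue measure on their times. We ignore $\nu$-null sets throughout.

The *alignment* of a path from $x$ to $y$ is the set of pairs $(i,j)$ such that the $i$th residue of $x$ survives as the $j$th residue of $y$. Write $p_T(y,\mathcal A\mid x)$ for the probability of reaching $y$ with alignment $\mathcal A$, so that $p_T(y\mid x)=\sum_{\mathcal A}p_T(y,\mathcal A\mid x)$.

The *window* of an event is the ordered list of the $h$ residues to its left, the residues it edits, and the $h$ residues to its right. A window has at most $3h$ members. The *rule* of the event consists of $u$, $u'$ and the $2h$ flanking symbols. Two distinct events are *linked* if their windows share a residue.

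Let $\gamma_e$ be the rate of $e$, and let $\Delta_e$ be the change it causes in $R$. Since $R$ is a sum over occurrences of patterns of length at most $h$, the rule of $e$ determines both numbers. We use the summation by parts of [14],
$$\int_0^1R(z_t)\,dt=R(y)-\sum_e t_e\Delta_e.$$
It shows that a path from $x$ to $y$ has density $e^{-TR(y)}W(\mathcal P)$ with respect to $\nu$, where
$$W(\mathcal P)=\prod_e T\,w_e(t_e),\qquad w_e(t)=\gamma_e\,e^{Tt\Delta_e}.\tag{1}$$
Thus each event contributes a factor that depends only on its rule and its time.

A *cut* of a path is a partition of all its residues into left and right residues such that, at every time, the left residues present precede the right ones. A cut *splits* an event if the window of the event contains residues of both kinds.

### 2.3. Transducers

A *transducer* $\mathsf T$ is a finite acyclic directed graph with a start state and a set of accepting states. Each transition has a nonnegative weight, reads at most one letter and writes at most one letter. A transition that does both matches the two letters. The weight of a run is the product of its transition weights.

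Let $\mathsf T(x,y,\mathcal A)$ be the total weight of the accepting runs that read $x$, write $y$ and have matches $\mathcal A$. Let $\mathsf T(x,y)$ be its sum over $\mathcal A$. A transducer is an unnormalized pair hidden Markov model, and the forward algorithm computes both quantities.

## 3. Main Results

**Assumption 1.** All edit rates lie in $[\gamma_{\min},\gamma_{\max}]$ with $\gamma_{\min}>0$, and $0<T\le T_0$.

Constants depend only on $|\Sigma|,k,K,\gamma_{\min},\gamma_{\max}$ and $T_0$. The context dependence may be arbitrarily strong, and $T_0$ need not be small. Throughout, $n\ge2$ and $\epsilon\in(0,1)$. Running times count arithmetic operations and evaluations of elementary functions.

**Theorem 1.** *Under Assumption 1 there are a constant $c$ and a deterministic algorithm with the following property. Given the rates, $T$, $\epsilon$, and any sequences $x,y$ of length at most $n$, it returns in time $(n/\epsilon)^c$ a number $\hat p$ satisfying*
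$$(1-\epsilon)\,p_T(y\mid x)\le\hat p\le p_T(y\mid x).$$
*The same holds for $p_T(y,\mathcal A\mid x)$, for any given alignment $\mathcal A$.*

The sequences need not be typical of the model. The guarantee therefore also applies at the poorly fitting parameter values visited during likelihood maximization or posterior sampling.

Theorem 1 follows from a representation of the whole transition kernel.

**Theorem 2.** *Under Assumption 1 one can construct in time $(n/\epsilon)^c$ a transducer $\mathsf T$ such that*
$$(1-\epsilon)\,p_T(y,\mathcal A\mid x)\le\mathsf T(x,y,\mathcal A)\le p_T(y,\mathcal A\mid x)$$
*for all $x,y$ of length at most $n$ and all alignments $\mathcal A$. The upper bound holds for sequences of every length.*

Standard transducer algorithms then give two further results.

**Corollary 1.** *In the setting of Theorem 1, one can sample in time $(n/\epsilon)^{O(1)}$ a path whose law is within total variation distance $\epsilon$ of the law of the process conditioned on its endpoints. The alignment may be either sampled or specified.*

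**Corollary 2.** *Let $K\ge1$, and fix a rooted tree. Suppose that Assumption 1 holds on each edge, that all edge lengths are at least $T_{\min}\in(0,1]$, and that the leaves carry unaligned sequences of length at most $n$. Let the root sequence either be given, with length at most $n$, or have a fixed law with independent letters and geometric length on $\{0,1,\dots\}$. Then the likelihood, summed over all ancestral sequences and alignments, can be approximated deterministically with relative error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and $\log(1/T_{\min})$.*

The structural result behind these algorithms is the following.

**Theorem 3.** *Under Assumption 1, condition the process on any endpoints of length at most $n$ and any alignment of positive probability. With probability at least $1-\epsilon$, no cut splits more than $c\log(n/\epsilon)$ events.*

The order in $n$ is optimal when $K\ge1$. If $x$ is empty and $|y|=n$, inequality (10) below shows that every path has a cut that splits $\Omega(\log n)$ events.

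**Remark 1.** When $K=0$, the rates may also depend on position, as they do in [15]. Section 4 is unaffected, and the transducer of Section 5 obtains the position from its counter.

## 4. Bounds for Endpoint-Conditioned Paths

In this section we prove Proposition 2, a weighted form of Theorem 3. Fix $x,y$ of length at most $n$ and an alignment $\mathcal A$ of positive probability. Let $\pi$ be the conditional law of the path, whose density is proportional to $W$. Put
$$L=\lceil\log_2(n/\epsilon)\rceil,\qquad \ell=4h.$$

We will choose three large constants $M$, $\theta$ and $A$, in that order. The letter $C$ denotes constants that may change from line to line but **do not depend on $M$, $\theta$ or $A$**. In particular, Assumption 1 gives
$$C^{-1}\le w_e(t)\le C\qquad(0\le t\le1).\tag{2}$$

### 4.1. Background and Notation

#### 4.1.1. Layers and Cells

The following lemma is proved in Appendix A.

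**Lemma 1.** *There is an integer constant $c_0$ such that, with $J=c_0L$, all events occur in $(2^{-J},1-2^{-J})$ with $\pi$-probability at least $1-\epsilon/4$.*

The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le J$, divide $[0,1]$ into $2J$ *epochs*. The lengths of adjacent epochs differ by a factor of at most 2. Divide each epoch into $M$ equal *layers*. Every layer has length at most $1/M$.

An *anchor* of a layer is a residue present throughout the layer. The last residue of the left padding begins a *cell*, and so does each anchor outside the padding. The cell consists of that anchor and all residues and gaps lying between it and the next anchor during the layer. Every event belongs to exactly one cell. Cells are the chop zones of [16], taken within a single layer. They play a role similar to the islands of [15], but they depend on the path.

At the start of its layer, a cell $c$ consists of its anchor followed by a word $u_c$, all of whose residues are deleted during the layer. At the end it consists of its anchor followed by a word $u'_c$, all of whose residues were inserted during the layer. The *boundary data* of $c$ are $u_c$, $u'_c$ and the initial and final letters of the anchor.

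The *skeleton* of a path lists the boundary data of all cells, layer by layer and from left to right. It determines the alignment. A *filling* of a cell is a list of events within the cell that realizes its boundary data. Given the skeleton, a path is an arbitrary choice of one filling per cell, and $\nu$ is the product of the corresponding measures on fillings.

Let $m(c)$ be the number of events in $c$, and put
$$m_0(c)=\mathbf 1\{\text{the anchor's initial and final letters differ}\}+\lceil|u_c|/K\rceil+\lceil|u'_c|/K\rceil.$$
The last two terms are omitted if $K=0$. Then $m_0(c)\le m(c)$, and $c$ contains at most $1+Km(c)$ residues.

To define the *plain* fillings of $c$, divide $u_c$ and $u'_c$ into consecutive words of length $K$, the last possibly shorter. Delete each piece of $u_c$ by one event and insert each piece of $u'_c$ by one event, always keeping the left-to-right order: anchor, $u'_c$, $u_c$. Substitute the anchor once if necessary. These $m_0(c)$ events may occur at arbitrary times in the layer. If the layer has length $\tau_c$, the plain fillings therefore have measure $\tau_c^{m_0(c)}$.

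#### 4.1.2. Clusters and Threads

Two cells are *adjacent* if they are consecutive in one layer, or if they lie in consecutive layers and share a gap at the common endpoint. Sharing a gap is equivalent to sharing the residue on its left. A *cluster* is a connected set of cells that meets the first or the last layer.

For a set $X$ of cells, let $m(X)$ and $m_0(X)$ be the sums over its members, and define its *volume* by
$$v(X)=|X|+m(X).$$
Let $X^+$ consist of all cells within $\ell$ places of a cell of $X$ in the same layer, and put $X^{++}=(X^+)^+$. Then $|X^+|\le(2\ell+1)|X|$ and $|X^{++}|\le(4\ell+1)|X|$. Both sets are clusters if $X$ is.

**Lemma 2.** *A skeleton has at most $2(n+1)C^V$ clusters with $|X|+m_0(X)\le V$.*

*Proof.* A cell $c$ has at most $4+Km_0(c)$ neighbors. Choose a cell of $X$ in the first or last layer, in at most $2(n+1)$ ways. Explore $X$ from this cell, recording for each neighbor of each visited cell whether it belongs to $X$. This determines $X$ and uses at most $(K+4)V$ bits. ∎

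A *thread* in a layer selects a gap at each time of the layer, in such a way that no residue passes from one side of the selected gap to the other. A thread stays in one cell. An event in that layer is *close* to the thread if fewer than $\ell$ residues lie strictly between the thread and the edited factor. This number is the same just before and just after the event. An event is close to a family of threads if it is close to at least one of them.

Each cell contains its anchor throughout its layer. This has two consequences:

- Events close to a thread in $X$ lie in $X^+$.
- Changing the fillings of $X$ does not change the rule of any event outside $X^+$.

#### 4.1.3. Proof Overview

We show that every cluster satisfies $v(X)\le A(|X|+L)$ with high probability. This resembles the bounds for greedy lattice animals in [4], although here the graph is random and the weights are dependent.

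Suppose that a cluster has volume $V\gg|X|+L$. We first replace its fillings by plain ones, which gains a factor $M$ in measure for each event removed. We then move its insertions to the preceding epoch, or its deletions to the following epoch. This gains a factor of about $M$ for each event moved.

The moved letters change the contexts of other events in up to $2M$ layers. A direct bound on this loss is $C^{MV}$, which exceeds the gain. However, the moved letters travel along few threads, and Lemma 5 shows that few threads are close to only a small fraction of the surrounding events. This reduces the loss to $C^V$.

### 4.2. Resampling Cells

Fix a skeleton and a set $X$ of cells. Let $\mathcal F_X$ denote the skeleton together with the fillings outside $X$. Let $\bar\nu$ be the measure on fillings obtained from $\nu$ by rescaling every layer to unit length.

**Lemma 3.** *Given $\mathcal F_X$, the density of the fillings of $X$ with respect to $\bar\nu$ is at most*
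$$C^{m(X^+)}\,M^{m_0(X)-m(X)}\,\pi(\text{all cells of }X\text{ are plain}\mid\mathcal F_X).$$

*Proof.* Let $\mathcal P_0$ agree with $\mathcal P$ outside $X$ and be plain on $X$. The factors in (1) agree outside $X^+$, and $\mathcal P_0$ has no more events than $\mathcal P$. By (2) and $T\le T_0$,
$$W(\mathcal P)\le C^{m(X^+)}W(\mathcal P_0),$$
where $m$ is evaluated on $\mathcal P$. Integrating over the plain fillings gives
$$W(\mathcal P)\prod_{c\in X}\tau_c^{m_0(c)}\le C^{m(X^+)}\int_{\text{plain}}W\,d\nu.$$
On the fillings of $X$ we have $d\nu=\prod_c\tau_c^{m(c)}\,d\bar\nu$. Use $\tau_c\le1/M$ and normalize. ∎

For a family of threads, let $S_\lambda$ be the increasing list of the times of its close events in layer $\lambda$, rescaled to $[0,1]$.

**Lemma 4.** *Fix a skeleton, a set $X$ of cells and an integer $V\ge1$.*

*(a) The fillings of $X$ with $v(X)\le V$ have $\bar\nu$-measure at most $C^V$.*

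*(b) For each layer $\lambda$ met by $X$, fix an integer $\kappa_\lambda\ge0$. Let $f\ge0$ be a measurable function of increasing lists, with $f(\emptyset)=1$. Let $\Psi$ be the maximum of $\prod_\lambda f(S_\lambda)$ over families of threads in $X$ with at most $\kappa_\lambda$ threads in layer $\lambda$. Conditionally on the skeleton,*
$$\mathbb E_\pi\big[\Psi\,\mathbf 1\{v(X^{++})\le V\}\big]\le C^V\prod_\lambda\ \sum_{d\ge0}(C\kappa_\lambda)^d\int_{0<s_1<\dots<s_d<1}f(s)\,ds.\tag{3}$$

*Proof.* (a) Specify the volume $v_\lambda\ge1$ of $X$ in each layer it meets. There are at most $2^V$ choices, and each fixes the number $m_\lambda$ of events of $X$ in each layer. The cells of $X$ in layer $\lambda$ contain at most $(K+1)v_\lambda$ residues, so each successive edit can be chosen in at most $Cv_\lambda$ ways. That layer contributes at most $(Cv_\lambda)^{m_\lambda}/m_\lambda!\le e^{Cv_\lambda}$.

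(b) The variable $\Psi$ depends only on the fillings of $X^+$. By Lemma 3, their conditional density is at most $C^V$ on the event in (3). Specify $v_\lambda$ and $m_\lambda$ as in (a), now for $X^+$.

Within a layer, record a family by the set $G(t)$ of gaps that it occupies, and bound the maximum by the sum over $G$. There are at most $C^{v_\lambda}$ choices for the initial set. Each close event, together with its effect on $G$, can be chosen in at most $C\kappa_\lambda$ ways. Every other event can be chosen in at most $Cv_\lambda$ ways, and its effect on $G$ is forced.

If there are $d$ close events, summing and integrating over the other events contributes at most $(Cv_\lambda)^{m_\lambda-d}/(m_\lambda-d)!\le e^{Cv_\lambda}$. The close events contribute the $d$th term in (3). ∎

**Lemma 5.** *Let $\theta\ge e$. With $\pi$-probability at least $1-\epsilon/4$, both of the following hold for every cluster $X$.*

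*(a) If a family of $\kappa$ threads in $X$ is close to $D$ events, then*
$$D\log\theta\le C\big(v(X^{++})+\theta\kappa+L\big).\tag{4}$$

*(b) If a family consists of one thread in $X$ in each layer met by $X$, and $S_\lambda=(s_{\lambda,1},s_{\lambda,2},\dots)$, then*
$$\sum_\lambda\sum_j\log_2\frac1{s_{\lambda,j+1}-s_{\lambda,j}}\le C\big(v(X^{++})+L\big).\tag{5}$$

*Proof.* Condition on the skeleton. Fix $V$, $\kappa$ and a cluster with $|X|+m_0(X)\le V$. There are at most $2^{V+\kappa}$ ways to distribute $\kappa$ threads among its layers. For $f(s_1,\dots,s_d)=\theta^d$, the product in (3) equals $e^{C\theta\kappa}$.

By Markov's inequality and Lemma 2, the probability that (4) fails with constant $C'$ is at most
$$\sum_{V\ge1}\sum_{\kappa\ge0}2(n+1)\,C^V\,2^{V+\kappa}\,e^{C\theta\kappa}\,e^{-C'(V+\theta\kappa+L)}.$$
Since $2^L\ge n/\epsilon$, this is at most $\epsilon/8$ for a large $C'$ independent of $M$ and $\theta$.

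For (b), take $\kappa_\lambda=1$ and $f(s)=\prod_{j<d}(s_{j+1}-s_j)^{-1/2}$. For $d\ge1$ the integral in (3) is the Dirichlet integral $\Gamma(1/2)^{d-1}/\Gamma((d+3)/2)$. The series converges, so the right side of (3) is at most $C^V$. The same union bound proves (5) with failure probability at most $\epsilon/8$. ∎

### 4.3. Moving Indels in Time

Call a cluster $X$ of a path a *$V$-witness* if it satisfies the following conditions.

- **(W1)** All cells of $X$ are plain, and the path has no event in the first or last epoch.
- **(W2)** $v(X)\le V$, $\ m(X^+)\le(2\ell+1)V$, and $|X|+L\le V/A$.
- **(W3)** If a family has at most $2M|X|$ threads, and their cells together with $X$ form a cluster, then the family is close to at most $V$ events outside $X^+$.

**Lemma 6.** *If $A\ge M$, then for every integer $V\ge1$,*
$$\mathbb E_\pi\sum_{X\text{ a }V\text{-witness}}M^{(m_0(X)-|X|)/2}\le C^V.$$

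*Proof.* A plain cell contains at most one substitution. Hence a witness contains at least $(m_0(X)-|X|)/2$ insertions or at least that many deletions. It suffices to prove
$$\mathbb E_\pi\sum_{X\text{ a }V\text{-witness}}M^{q(X)}\le C^V\tag{6}$$
when $q(X)$ counts the insertions in $X$, and again when it counts the deletions. We treat insertions first and call those in $X$ *marked*.

For a marked insertion $e$, let $\tau_e$ be the length of its layer and let $E_e$ be the epoch preceding its own. This epoch exists by (W1), and
$$|E_e|\ge M\tau_e/2.\tag{7}$$
Choose a new time $t'_e\in E_e$ for each marked $e$.

*Step 1: The new path.* We construct a path $\mathcal P'$ from $\mathcal P$ by working backward from time 1. Its sequence $z'_t$ is obtained from $z_t$ by placing nonempty words, called *parcels*, in some of the gaps.

Each parcel carries an ordered list of marked insertions as labels. Its length is the sum of the lengths of these insertions, so the list divides it into consecutive *blocks*, one per label. The label $e$ is present for $t'_e<t<t_e$. At time 1 there are no parcels. Going backward, apply the following rules.

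1. At an insertion $e$ of $\mathcal P$ with word $u'$, let $\omega$ be the factor of $z'$ formed by $u'$ and all parcels in the $|u'|+1$ gaps touching it. Concatenate the label lists of these parcels from left to right.
   - If $e$ is marked, append $e$ to the list and make all of $\omega$ one parcel. The path $\mathcal P'$ has no event at this time.
   - If $e$ is unmarked, $\mathcal P'$ inserts the first $|u'|$ letters of $\omega$ at this time. Remove them. The rest of $\omega$, if nonempty, becomes one parcel carrying the list.
2. At a substitution or deletion of $\mathcal P$, give $\mathcal P'$ the same edit. If a deleted word reappears in a gap that holds a parcel, put the parcel on its left.
3. At time $t'_e$, the path $\mathcal P'$ inserts the block currently labeled $e$. Remove that block and its label.

For example, suppose that an unmarked event inserts $\mathtt{AT}$ and a marked event later inserts $\mathtt G$ in its middle. Then $\mathcal P'$ may first insert $\mathtt T$ and later insert $\mathtt{AG}$ before it. Rule 1 regroups the letters so that no additional event is needed.

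All edits of $\mathcal P'$ are allowed, and it has the same endpoints and the same number of events as $\mathcal P$. Each residue of $\mathcal P$ corresponds, throughout its life, to one residue of $\mathcal P'$ outside the parcels. In particular, the two paths have the same alignment.

*Step 2: The change in weight.* Consider a cell $c\in X$ that contains a marked insertion. By the order used in plain fillings and by rule 2, all its parcels lie in the gap after its anchor when we reach the start of its layer.

From there, rules 1 and 2 move this gap backward along a trajectory determined by $\mathcal P$. Follow the trajectory to the start of the preceding epoch. It gives at most $2M$ threads, whose cells form a connected chain attached to $c$. Doing this for every such $c$ gives a family to which (W3) applies. Every parcel always lies on this family or in a cell of $X$.

An event outside $X^+$ that is not close to the family has the same time and rule in both paths. By (W2) and (W3), at most $(2\ell+2)V$ events remain. The powers of $T$ in (1) agree, so (2) gives
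$$W(\mathcal P)\le C^VW(\mathcal P').\tag{8}$$

*Step 3: Locating $X$ in the new path.* We show that a code with at most $C^V$ values locates the cells of $X$ in $\mathcal P'$.

Form a graph whose vertices are the pairs $(t,\rho)$, where $t$ is an endpoint of a layer and $\rho$ is a residue of $z'_t$. Join neighboring residues at the same time by a horizontal edge. Join the same residue at consecutive endpoints by a vertical edge. Every vertex has degree at most four.

For $c\in X$, its anchor and the next anchor are residues of $\mathcal P'$ throughout the layer. Take the horizontal segments joining them at the start and at the end of the layer, together with the vertical edge along the anchor of $c$. Flag the right endpoint of the segment at the end of the layer. Let $H$ be the union of these subgraphs over $c\in X$.

The graph $H$ is connected because $X$ is, and it has a vertex at time 0 or 1. At most $(K+4)V$ of its vertices lie outside parcels. At most $2MKV$ lie in parcels, since each label is present at no more than $2M$ layer endpoints. Thus $H$ has at most $CMV$ vertices.

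Choose a starting anchor at time 0 or 1. There are at most $2(n+1)\le C^V$ choices, because $L\le V$. Explore $H$, recording at each new vertex its flag and which of its four possible edges belong to $H$. There are 32 possible symbols.

Except at the endpoints of the segments, the symbol is always the same: both horizontal edges, no vertical edge and no flag. There are at most $4|X|\le4V/A$ exceptions. Pad the string with the common symbol to length $CMV$. Giving each exceptional symbol weight $1/M$ shows that the number of possible strings is at most
$$M^{4V/A}(1+31/M)^{CMV}\le C^V,$$
where we used $A\ge M$. Given $\mathcal P'$, the starting vertex and the string determine the layer and both bounding anchors of every cell of $X$.

*Step 4: Recovering the old path.* Add $q=q(X)$ to the code. For each insertion of $\mathcal P'$ whose word contains a parcel letter just after the event, add one bit stating whether it comes from rule 1 or rule 3. By Step 2 there are at most $(2\ell+3)V$ such insertions. The code still has at most $C^V$ values.

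Let $s\in[0,1]^q$ list the old times of the marked insertions, each rescaled within its layer, ordered by layer and then from left to right. We claim that $(\mathcal P',\text{code},s)$ determines $(\mathcal P,X,t')$.

Work backward from time 1, keeping track of the parcels and their labels. At the end of a layer, the word $u'_c$ of a cell $c\in X$ consists of the non-parcel letters between its bounding anchors. Its pieces are the marked insertions of $c$, and $s$ supplies their times. We can therefore apply rule 1 at those times.

A substitution or deletion of $\mathcal P'$ gives the same edit of $\mathcal P$ once parcels are ignored. An insertion of $\mathcal P'$ with no parcel letter comes from rule 1. For the other insertions, the extra bits identify the rule. Under rule 1, an inserted word of length $j$ determines $u'$ as the first $j$ non-parcel residues at or after its first position. Under rule 3, the position of the block identifies $e$, and hence $t'_e$. This proves the claim.

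Now fix the lists of edits, the cluster, and the relative order of all times and layer endpoints. On each such piece, the map $(\mathcal P,t')\mapsto(\mathcal P',s)$ only permutes coordinates and rescales the marked times. Its Jacobian is $\prod_e\tau_e^{-1}$. By (7), (8) and injectivity,
$$\int\sum_X(M/2)^{q(X)}W(\mathcal P)\,d\nu\le\int\sum_X\int W(\mathcal P)\prod_e\tau_e^{-1}\,dt'\,d\nu\le C^V\int W(\mathcal P')\,d\nu.$$
All path integrals are over paths with the given endpoints and alignment. Since $q\le V$, this proves (6) for insertions.

For deletions, reverse time. This exchanges insertions and deletions and preserves layers, cells, clusters and threads. The weight is still a product of factors $Tw_e$, with $w_e$ determined by rule and time and satisfying (2). The order of the two words in a plain cell is exchanged, so in rule 2 we put the parcel on the right. In Step 2 the parcels then collect in the last gap of the cell. The rest of the proof is unchanged. ∎

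### 4.4. Main Results for Clusters and Cuts

Call a path *regular* if it satisfies the conclusions of Lemmas 1 and 5.

**Proposition 1.** *There are constants $M,\theta,A$ such that, with $\pi$-probability at least $1-\epsilon$, the path is regular and*
$$v(X)\le A(|X|+L)\quad\text{for every cluster }X.\tag{9}$$

*Proof.* Suppose that a regular path violates (9). Let $X$ maximize $v(X)/(|X|+L)$ over clusters, and put $V=v(X)$. Then $|X|+L<V/A$, and every cluster $Y$ satisfies
$$v(Y)\le V\,\frac{|Y|+L}{|X|+L}.$$
In particular, $v(X^+)\le(2\ell+1)V$.

Take a family of at most $2M|X|$ threads in a cluster $Y$ with $|Y|\le(2M+1)|X|$. Then $v(Y^{++})\le(4\ell+1)(2M+1)V$. If $A\ge2M\theta$, inequality (4) bounds the number $D$ of close events by
$$D\log\theta\le C_1MV,$$
with $C_1\ge1$ independent of $M,\theta,A$. Set $\theta=e^{C_1M}$ and $A=2M\theta$. Then $D\le V$.

Replace the fillings of $X$ by any plain fillings. We claim that $X$ is a $V$-witness of the resulting path. Conditions (W1) and (W2) hold because no cell gains events.

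For (W3), discard the threads that lie in $X$, since these are close only to events in $X^+$. The remaining threads are also threads of the original path. If one of them is close to an event outside $X^+$, no cell between the thread and the event has changed, so they were close originally. The bound $D\le V$ proves the claim.

For a given skeleton, let $\mathcal B_{V,X}$ be the event that the path is regular, violates (9), and has maximizer $X$ with volume $V$. On this event $m(X)=V-|X|$. Lemmas 3 and 4(a), together with the claim, give
$$\pi(\mathcal B_{V,X}\mid\mathcal F_X)\le C^VM^{-(V-|X|-m_0(X))}\,\pi(X\text{ is a }V\text{-witness}\mid\mathcal F_X).$$
For a witness we have $V-|X|-m_0(X)\ge0$ and $|X|\le V/4$. Hence
$$\big(V-|X|-m_0(X)\big)+\frac{m_0(X)-|X|}2\ge\frac{V-2|X|}2\ge\frac V4.$$
Sum over $X$, take expectations and apply Lemma 6. The probability that the path is regular and violates (9) with a maximizer of volume $V$ is at most $(C_2M^{-1/4})^V$, where $C_2$ does not depend on $M$.

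Choose an integer $M\ge(2C_2)^4$. Summing over $V>AL$ gives at most $2^{1-AL}\le\epsilon/4$. A path fails to be regular with probability at most $\epsilon/2$, which completes the proof. ∎

From now on $M$, $\theta$ and $A$ are fixed, and $O(\cdot)$ may depend on them.

The algorithm must also store event times, so we charge each event for the precision it needs. The *dyadic intervals* of a layer are the open intervals obtained by halving it zero or more times. For an event $e$, let $I_e$ be the largest dyadic interval of its layer that contains $t_e$ but not the time of any linked event. Let $g_e$ be the number of halvings that produce $I_e$.

The *cost* of $e$ is $1+g_e$. The *width* of a path is the maximum, over cuts, of the total cost of the split events.

**Proposition 2.** *There is an integer constant $B$ such that $\pi(\text{width}>BL)\le\epsilon$.*

*Proof.* Take a path satisfying Proposition 1, and fix a cut. If the cut passes through the padding, moving it to the inner edge of that padding loses no split events. We may therefore assume that it selects a gap at every time. It then gives one thread in each layer, and their cells form a cluster $X$ with $|X|=2JM$. By (9), $v(X^{++})=O(L)$. Split events are close to these threads, so there are $O(L)$ of them.

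Let $e$ be a split event with $g_e\ge1$, in a layer of length $\tau$. Let $e'$ be the event of that layer nearest in time to $e$ among those linked to $e$. Maximality of $I_e$ gives $|t_e-t_{e'}|\le2^{1-g_e}\tau$.

No event between them is linked to $e$. During that interval, the residues of the window of $e$ that are present therefore form an unchanged factor, with the cut inside it. This factor has length at most $3h$ and meets the window of $e'$. Hence $e'$ is also close to the thread.

It follows that one of the spacings next to $e$ in the list $S_\lambda$ is at most $2^{1-g_e}$. Each spacing is used by at most two events, so (5) gives $\sum_e g_e=O(L)$, where the sum is over split events. ∎

Every event has cost at least one, so Theorem 3 follows.

## 5. A Transducer for Context-Dependent Models

We sum over paths of small width by reading their residues from left to right. Derivations with separators of logarithmic size were used by Dahlhaus and Warmuth [6] to parse growing context-sensitive grammars. Here we must also integrate over event times and count each path exactly once.

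### 5.1. Integrating Over Event Times

In this section we allow simultaneous events, provided that their windows are disjoint.

**Lemma 7.** *Assign new times to the events of a path, preserving the strict order of every linked pair. The result is a path with the same endpoints, alignment, windows, rules and cuts.*

*Proof.* Consider two consecutive unlinked events. After the first, the surviving part of its window is a nonempty factor disjoint from the window of the second. The factor on which the second acts, with its flanks, therefore lies wholly on one side and was already present before the first event. So the two events may be exchanged, or performed together, without changing their windows or rules. Any two orderings that agree on linked pairs are connected by such exchanges.

Two residues that are ever neighbors are neighbors initially or lie in a common window. Hence a partition is a cut exactly when no right residue precedes a left one in the initial sequence or in any window. This condition does not involve the times. ∎

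A *rounded path* is a path in which each event $e$ occurs at the midpoint of a dyadic interval $I_e$, subject to two conditions.

- **(R1)** Linked events have disjoint intervals.
- **(R2)** Either $I_e$ is a whole layer, or the dyadic parent of $I_e$ contains $I_{e'}$ for some $e'$ linked to $e$.

The midpoint determines the interval, and costs and width are defined using these intervals. The *box* of a rounded path consists of the paths obtained by moving each event $e$ to an arbitrary time in $I_e$. Lemma 7 applies by (R1).

**Lemma 8.** *Up to a null set, the boxes partition the set of paths. Width is constant on each box, and*
$$\int_{\text{box}}W\,d\nu=\prod_e\int_{I_e}T\,w_e(t)\,dt.$$

*Proof.* Given a path, define $I_e$ as in Section 4.4. Dyadic intervals are nested or disjoint. For linked events, neither interval contains both times, so (R1) holds. If $I_e$ is not a layer, its parent contains the time of some linked event $e'$. The interval $I_{e'}$ cannot contain that parent, so it lies inside it. Thus moving the events to the midpoints gives a rounded path whose box contains the original path.

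Conversely, (R1) and (R2) imply that this procedure returns the same intervals, and the same rounded path, from almost every point of a box. The box is parametrized by $\prod_eI_e$ with Lebesgue measure. Its rules and cuts are constant by Lemma 7, and the formula follows from (1). ∎

### 5.2. Reading a Path from Left to Right

The *lifetime* of a residue $\rho$ is the closed interval $[t^-(\rho),t^+(\rho)]$ from its insertion to its deletion. We set $t^-=0$ for initial residues and $t^+=1$ for final ones. Let $\bar z_t$ be the sequence of residues whose lifetimes contain $t$. At an event time, it is obtained by performing the insertions but not the deletions.

The following order is a special case of the lexicographic normal form for partially commuting words [1].

**Lemma 9.** *The residues of a path have exactly one ordering $\rho_1,\rho_2,\dots$ that agrees with every $\bar z_t$ and satisfies $t^-(\rho_{i+1})\le t^+(\rho_i)$ for all $i$.*

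*Proof.* For existence, start with the initial residues and go forward in time. Place each inserted word immediately after its left neighbor, and never remove a residue. The inequality holds for each new consecutive pair, because its first member is present at the current time and its second has already been created.

Suppose that two such orderings first differ at residues $\rho$ and $\rho'$. They order this pair oppositely, so the two lifetimes are disjoint. Say $t^+(\rho)<t^-(\rho')$.

In the ordering with $\rho$ first, consider the residues from $\rho$ up to the predecessor of $\rho'$. Each follows $\rho'$ in the other ordering, so its lifetime is disjoint from that of $\rho'$. By the required inequality and induction, each is created before $t^-(\rho')$, and hence is deleted before $t^-(\rho')$. For the predecessor of $\rho'$, this contradicts the inequality. ∎

Every initial segment of this ordering defines a cut. Suppose that no cut splits more than $D$ events. A cut is determined by its place in the padded initial sequence and by one of at most $K+1$ choices at each insertion that it splits. Counting cuts gives
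$$\text{number of residues}\le(|x|+2h+1)(K+1)^D.\tag{10}$$

The *record* of a residue in a rounded path gives its initial letter, if it is present at time 0, and a chronological list of *entries* $(I,\text{rule},j)$. There is one entry for each event whose window contains the residue, and $j$ is its place in that window. The time of an entry is the midpoint of $I$, and its cost is that of an event with interval $I$.

Call an arbitrary record *consistent* if its intervals are disjoint and it describes a possible life. This means that it either has an initial letter or is inserted by its first entry, but not both; that no later entry inserts it; that only its last entry may delete it; and that each entry finds the letter required by its rule. A consistent record determines a lifetime.

We now define the transducer. Put $N=(n+2h+1)(K+1)^{BL}$.

**Algorithm 1 (The transducer $\mathsf T$).** A state stores:

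- a set of *open* entries of total cost at most $BL$, each with a flag;
- the value $t^+$ of the previous record, initially 1;
- the number of records read, at most $N$, and the number of padding records among them;
- the last $h$ symbols of the padded final sequence produced so far.

Initially no entry is open. A transition is labeled by a consistent record, with lifetime $[t^-,t^+]$, and acts as follows.

1. Require that $t^-$ be at most the stored time.
2. Require that the open entries with times in $[t^-,t^+]$ be exactly the entries $(I,\text{rule},j-1)$ for which the record contains $(I,\text{rule},j)$ with $j\ge2$. Advance their indices. Open the entries of the record with $j=1$, with flags unset.
3. Set the flag of an entry of the record if its interval is a whole layer, or if the parent of its interval contains the interval of another entry of the record.
4. Remove each entry that has reached the last place in its window. Require its flag to be set, and multiply the transition weight, initially 1, by $\int_I Tw(t)\,dt$, where $w$ is given by its rule.
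5. Read the initial letter, if there is one. Write the final letter if $t^+=1$. Padding is neither read nor written.
6. If $t^+=1$, multiply the weight by $e^{-T\gamma}$ for each term $\gamma$ of $R(y)$ whose pattern ends at this symbol.

The first $h$ and the last $h$ records of a run, and no others, must have initial letter $\#$. A run is accepted if no entry remains open after the last padding record.

**Lemma 10.** *Accepting runs correspond injectively to rounded paths, with the same endpoints and alignment. Every rounded path with $|x|\le n$ and width at most $BL$ occurs. The weight of a run is $e^{-TR(y)}\int_{\text{box}}W\,d\nu$.*

*Proof.* Given an accepting run, create one residue for each record. Define $\bar z_t$ as the subsequence of residues whose lifetimes contain $t$. By steps 2 and 4, the entries with time $t$ form disjoint runs of consecutive residues of $\bar z_t$. Each has a common rule and passes through all places of its window in order.

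By consistency, residues are created, changed and deleted exactly as these rules prescribe. We have therefore defined a path. Linked events appear together in some record, so consistency gives (R1) and the flags give (R2). By step 1, the records appear in the unique order of Lemma 9. This proves injectivity.

Conversely, list the records of a rounded path in that order. All the requirements in steps 1–4 hold. After each record, the open entries are exactly the events split by the corresponding cut. If the width is at most $BL$, their total cost is at most $BL$, and (10) bounds the number of records by $N$.

Step 4 contributes one integral per event, and step 6 contributes $e^{-TR(y)}$. The weight formula follows from Lemma 8. ∎

### 5.3. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By Lemmas 8 and 10, $\mathsf T(x,y,\mathcal A)$ is the probability of a set of paths from $x$ to $y$ with alignment $\mathcal A$. This gives the upper bound. If $|x|,|y|\le n$, the set contains all such paths of width at most $BL$, and Proposition 2 gives the lower bound.

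It remains to bound the size. There are $2JM=O(L)$ layers, and each has $2^g$ dyadic intervals of cost $1+g$. The numbers of rules, indices and flags are bounded. Thus the sum of $4^{-\text{cost}}$ over all possible entries is $O(L)$. The number of sets of entries with total cost at most $2BL$ is consequently at most
$$4^{2BL}\prod_{\text{entries}}\big(1+4^{-\text{cost}}\big)=e^{O(L)}.$$

This bounds the number of open sets. It also bounds the number of usable records, up to the choice of initial letter, because every entry of a record is open before or after its transition. The stored time is 1 or the time of an open entry, since a deleted residue is never last in its window. Finally, $N=e^{O(L)}$.

All states and transitions can therefore be listed in time $e^{O(L)}=(n/\epsilon)^{O(1)}$. Their weights are products of exponentials and integrals of exponentials. ∎

*Proof of Theorem 1.* Run the forward algorithm on triples consisting of a state of $\mathsf T$ and the numbers of letters read and written. For a specified alignment, allow matches only at its pairs, and allow unmatched letters only at its unmatched positions. ∎

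The forward algorithm only adds nonnegative numbers and multiplies them by transition weights. Relative rounding errors accumulate over polynomially many operations, so mantissas of $O(\log(n/\epsilon))$ bits suffice.

*Proof of Corollary 1.* Sample an accepting run in proportion to its weight by tracing back through the forward table. Then sample the event times independently, with density proportional to $w_e$ on $I_e$. By Lemma 8, the output has the endpoint-conditioned law, further conditioned on a set of probability at least $1-\epsilon$. ∎

Corollary 2 is proved in Appendix A.

## 6. Conclusion

Context dependence and overlapping indels can be combined in one mutation process while keeping likelihood approximation and posterior sampling in polynomial time. The reason is that conditioning on the endpoints cannot force more than logarithmically many mutations across a cut, except with small probability. As a result, a pair hidden Markov model of polynomial size reproduces the probability of every alignment to a prescribed relative accuracy.

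This is a complexity result. The exponent produced by the proof is very large, and we make no claim that Algorithm 1 is practical as written. Any smaller cost limit still gives a rigorous lower bound on the likelihood, so it would be useful to learn how quickly these bounds converge on real data.

Some positivity assumption is needed. If arbitrary rates may vanish, context-dependent edits can simulate a Turing machine, and even deciding whether $p_T(y\mid x)>0$ is impossible in general.

Our proof does not cover indels of unbounded length, divergence times that grow with $n$, trees with a growing number of taxa, or the non-neighboring contexts also considered in [15]. It also leaves open whether local Markov chains on indel histories mix rapidly. Proposition 1 supplies a set of high probability on which the restricted spectral gap approach of [15] could be tried.

## Appendix A. Supporting Results

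### A.1. Proof of Lemma 1

Let $m$ be the total number of events. After $i$ events, the exit rate is at most $C_3(n+i)$. Under the unconditioned law, $m$ is therefore dominated by the number of births in a Yule process with rate $C_3$ and $n$ initial individuals. This is a sum of $n$ independent variables $G_i$ with $\Pr(G_i\ge j)=\xi^j$, where $\xi=1-e^{-C_3T}$. A union bound over the ways of writing $j$ as an ordered sum of $n$ nonnegative integers gives
$$\Pr(m\ge j)\le(j+1)^n\xi^j.\tag{11}$$

The alignment $\mathcal A$ can be realized with $m_1\le2n$ edits by first deleting, then substituting and then inserting. All intermediate sequences have length at most $n$, so
$$p_T(y,\mathcal A\mid x)\ge\frac{(\gamma_{\min}T)^{m_1}}{m_1!}\,e^{-Cn}.\tag{12}$$

Put $\xi_0=1-e^{-C_3T_0}<1$. Since $\xi\le\min(C_3T,\xi_0)$, dividing (11) by (12) gives, for $j\ge2n$,
$$\pi(m\ge j)\le C^n(2n)!\,(j+1)^n\,\xi_0^{\,j-2n}.$$
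This is at most $\xi_0^{j/2}$ once $j$ exceeds a sufficiently large constant times $n^2$. Hence $\mathbb E_\pi m\le Cn^2$, uniformly in $T\in(0,T_0]$.

Given the list of edits, the times have density proportional to $\exp(T\sum_e\Delta_et_e)$ on the simplex. For $\eta<1/2$, apply $t\mapsto\eta+(1-2\eta)t$ to every coordinate. This maps the simplex onto the part where all times lie in $(\eta,1-\eta)$, and it moves each coordinate by at most $\eta$. That part therefore has conditional probability at least
$$(1-2\eta)^me^{-Cm\eta}\ge1-(C+2)m\eta.$$
The probability of an event outside $(\eta,1-\eta)$ is thus at most $Cn^2\eta$. Take $\eta=2^{-c_0L}$ with $c_0$ sufficiently large. ∎

### A.2. Proof of Corollary 2

Let the tree have $d$ edges, and let $\mathcal L$ be the likelihood. Constants may now also depend on $d$ and on the root law. Taking every unobserved sequence to be empty and using (12) gives
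$$\log(1/\mathcal L)\le\Lambda:=Cn\log(n/T_{\min}).$$

Choose an integer $n_1\ge n$ of order $\Lambda+\log(1/\epsilon)$ such that the root is longer than $n_1$ with probability at most $\epsilon\mathcal L/4$. Apply (11) along each lineage, with $n_1$ in place of $n$ and total time at most $dT_0$. For a suitable $j=O(n_1^2)$, the probability that the root has length at most $n_1$ and some lineage has at least $j$ events is at most $\epsilon\mathcal L/4$. Restricting all sequences to length at most $n_2=n_1+Kj$ therefore loses at most $\epsilon\mathcal L/2$.

On each edge, replace the transition probability by the transducer of Theorem 2 with parameters $n_2$ and $\epsilon/(2d)$. The resulting sum over all ancestral sequences lies between $(1-\epsilon)\mathcal L$ and $\mathcal L$.

We evaluate this sum by pruning with weighted automata, as in [3, 19]. Say that a function of sequences has dimension $D$ if it can be written as
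$$F(z)=\mathbf a^{\top}Q_{z_1}\cdots Q_{z_{|z|}}\mathbf b$$
with nonnegative vectors and nonnegative $D\times D$ matrices. The indicator of an observed sequence has dimension at most $n+1$, and the geometric root law has dimension 1. Pointwise multiplication of functions multiplies their dimensions, by taking Kronecker products.

If $\mathsf T$ has $S$ states, the function $z\mapsto\sum_{z'}\mathsf T(z,z')F(z')$ has dimension at most $SD$. To see this, pair the states of $\mathsf T$ with the indices of $F$, apply $Q_\sigma$ whenever the letter $\sigma$ is written, and sum over the transitions that read no letter. This sum is finite because $\mathsf T$ is acyclic.

Applying these operations from the leaves to the root gives an acyclic weighted automaton of size $(n_2/\epsilon)^{O(d)}$. Its total weight is the required sum, and the forward algorithm computes it in time polynomial in that size. ∎
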